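# A Sharp Discount Threshold for Locally Realizing Hölder Functions of Several Variables as Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much regularity survives when the horizon of a Lipschitz dynamic program becomes infinite. We consider deterministic programs on a compact convex subset of $\mathbb R^m$, $m\ge2$, with discount factor $\beta$, an $L$-Lipschitz feasible correspondence ($L>1$), and $C^{k-1,1}$ inequality constraints satisfying a Mangasarian-Fromovitz condition. For $0<\gamma<1$, every $\gamma$-Hölder function agrees with the value function of such a program outside an arbitrarily small ball if and only if $\beta^kL^\gamma\ge1$. The lower bound follows from a Sard-type theorem for value functions. The examples use an affine return and one constraint, convex in the decision variable. On the state space $\mathbb R^m$, $m\ge 2$, every bounded continuous function arises outside a thin tube, even with $C^\infty$ data. With one state variable this fails, and we characterize the functions that arise on a compact interval when the state space may be unbounded.

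## 1 INTRODUCTION

Envelope theorems reach dynamic models through Bellman's equation, in which tomorrow's value function is part of today's objective. A theorem can be applied recursively only if it returns as much regularity as it requires. Morand, Reffett and Tarafdar [13] (see also [14]) work with local Lipschitz continuity and a generalized Mangasarian-Fromovitz constraint qualification (GMFCQ), and obtain locally Lipschitz value functions at every finite horizon. They observe that the argument stops there, since by the Weierstrass theorem any continuous function on an interval is a uniform limit of Lipschitz functions [13, Proposition 15 and footnote 6]. For the infinite horizon they assume joint concavity.

Value iteration is, however, a very special approximation scheme. It repeats a single operator whose constraints are qualified and perhaps very smooth, so one may hope that its limits form a small class. The goal of this paper is to find out how small.

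One restriction is known. If the state space is compact, the discount factor is $\beta$, and the law of motion is $L$-Lipschitz with $\beta L>1$, then the value function is Hölder with exponent $\alpha=\log(1/\beta)/\log L$. Versions of this result appear in Bardi and Capuzzo-Dolcetta [1], Bernstein and Shimkin [3], Maran, Metelli and Restelli [11], and Harder and Peitz [9]. The last two papers also give examples on the sharpness of such bounds. Harder and Peitz note, following Yamaguti and Hata [15], that the value of a fixed policy can be nowhere differentiable, and Berger [2] obtains a dense set of kinks for switched linear systems. These results bound the modulus of continuity or exhibit particular irregular functions. They do not determine which functions occur, or how the answer depends on the smoothness of the constraints.

Our main result, Theorem 11, gives the exact dependence. Take a compact state space of dimension at least two, constraints of class $C^{k-1,1}$, and $0<\gamma<1$. Then every $\gamma$-Hölder function is a value function outside a small ball if and only if
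$$\beta^kL^\gamma\ge 1 .$$
For Lipschitz constraints, the known modulus of continuity is thus the only local restriction. For $k\ge2$ there is a second one: an explicit function is excluded whenever $\gamma<k\alpha$, even though its modulus is admissible as soon as $\gamma\ge\alpha$. Our examples have an affine return and convex feasible sets with a Slater point, so concavity in the decision variable alone cannot replace the joint concavity used in [13].

We also show that the exceptional ball cannot be removed. On an unbounded state space the Weierstrass objection of [13] is fully realized, even by $C^\infty$ programs (Theorem 14). With one state variable, in contrast, some differentiability survives at every discount factor (Theorem 15 and Corollary 16).

Inverse problems of this kind were studied for policy functions of concave programs by Boldrin and Montrucchio [5] and Mitra and Sorger [12], and for the value as a function of the discount factor by Lehrer, Solan and Solan [10]. Bolte, Le, Pauwels and Vaiter [6] realize very general functions as values of smooth bilevel programs, using Whitney's idea of writing a closed set as the zero set of a smooth function. Our construction combines that idea with a radial version of the steep one-dimensional example in [9, 11], while keeping the constraint qualification. Our lower bound adapts Yomdin's method of polynomial approximation [16, 17].

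## 2 DYNAMIC PROGRAMS AND CONSTRAINT QUALIFICATIONS

We study programs of the form:
$$V(s)=\max_{a\in D(s)}\{F(a,s)+\beta V(a)\},\qquad D(s)=\{a\in\mathbb R^m:\ g_i(a,s)\le0,\ i=1,\dots,p\},\tag{1}$$
where $0<\beta<1$, the state space $S\subset\mathbb R^m$ is closed and convex with nonempty interior, and $F$ and the $g_i$ are locally Lipschitz on $\mathbb R^m\times\mathbb R^m$. The following is part of the definition of a program.

**Assumption:** *For $s\in S$, the set $D(s)$ is nonempty and contained in $S$. The correspondence $D$ maps compact subsets of $S$ to bounded sets, and $F$ is bounded on $\{(a,s):s\in S,\ a\in D(s)\}$.*

A function is $C^{k-1,1}$ if its derivatives of order $k-1$ exist and are locally Lipschitz. Thus $C^{0,1}$ means locally Lipschitz, and $C^k\subset C^{k-1,1}$. Norms are Euclidean, $B(s,r)$ is an open ball, and $x_+=\max\{x,0\}$. The letter $C$ denotes constants that may change from line to line.

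### 2.1 Qualified and elementary programs

**Definition 1** *Program (1) is qualified if the GMFCQ holds at every feasible point, in the following sense: for $s\in S$ and $a\in D(s)$ there is $y\in\mathbb R^m$ such that $\xi_a\cdot y<0$ whenever $g_i(a,s)=0$ and $(\xi_a,\xi_s)\in\partial g_i(a,s)$.*

Here $\partial$ is Clarke's generalized gradient in $(a,s)$. In [13] the condition is written with the partial gradient $\partial_a$ and imposed at optimal points. The two gradients give the same condition for $C^1$ constraints. In general Definition 1 is the stronger requirement [7, Proposition 2.3.16], so our examples satisfy both.

**Definition 2** *Program (1) is elementary if $F$ is an affine function of $a$ alone, there is a single constraint $g$, and for each $s\in S$ the function $g(\cdot,s)$ is convex and takes a negative value.*

Elementary programs are qualified. Indeed, let $g(\bar a,s)<0=g(a,s)$. At points $(a',s')$ of differentiability, convexity gives $\nabla_ag(a',s')\cdot(\bar a-a')\le g(\bar a,s')-g(a',s')$. (In all our examples $g(\cdot,s')$ is convex for every $s'\in\mathbb R^m$, and we understand Definition 2 in this way.) Taking limits and convex combinations shows that $y=\bar a-a$ has the required property.

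### 2.2 Consequences of the GMFCQ

**Lemma 3** *Suppose that (1) is qualified.*

*(i) Let some constraint be active at the feasible pair $(a^0,s^0)$. There are orthonormal coordinates $a=(b,z)\in\mathbb R^{m-1}\times\mathbb R$, an open neighborhood $X\times Z\times O$ of $(a^0,s^0)$, and finitely many Lipschitz functions $\varphi_i:X\times O\to Z$ such that, in this neighborhood,*
$$g(a,s)\le0\iff z\le\varphi(b,s):=\min_i\varphi_i(b,s).$$
*If $g$ is $C^{k-1,1}$, so are the $\varphi_i$.*

*(ii) $D$ is locally Lipschitz on $S$ for the Hausdorff distance.*

**Proof.** (i) Take $-y$ as the direction of the $z$-axis. By upper hemicontinuity of the generalized gradient and the mean value theorem, each active $g_i$ increases in $z$ at a rate bounded away from zero near $(a^0,s^0)$. Choose a small interval $Z$, and then $X$ and $O$ so small that each active $g_i$ changes sign along $Z$ while the other constraints stay slack. The unique zero $\varphi_i(b,s)$ is Lipschitz. If $k\ge2$, the implicit function theorem makes $\varphi_i$ of class $C^{k-1}$. Its gradient is $-\nabla_{(b,s)}g_i/\partial_zg_i$ evaluated on its graph, which is $C^{k-2,1}$.

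(ii) We call the neighborhoods in (i) *charts*. If $(b,z)\in D(s)$, with $(b,z,s)$ in a chart and $t\in O$, then
$$a'=(b,\min\{z,\varphi(b,t)\})\in D(t),\qquad |a'-(b,z)|\le(\varphi(b,s)-\varphi(b,t))_+ .\tag{2}$$
Cover the compact set $D(s^0)\times\{s^0\}$ by finitely many charts and product neighborhoods on which all constraints are slack. Since $D$ is closed and locally bounded, they also cover $D(s)\times\{s\}$ for $s$ near $s^0$. The claim follows from (2). ■

Bellman's operator is therefore a contraction that preserves continuity. So $V$ is continuous and is the only bounded solution of (1). Likewise, if $D(s)\subset Y$ for all $s\in Y$, then $V|_Y$ is the only bounded solution of (1) on $Y$.

If $S$ is compact, $D$ is $L$-Lipschitz for some $L>1$. Put
$$\alpha=\frac{\log(1/\beta)}{\log L},\qquad \omega(r)=r+\sum_{n\ge1}\beta^n\min\{1,L^nr\}.$$
The function $\omega$ is a concave increasing bijection of $[0,\infty)$ with a 1-Lipschitz inverse. As $r\to0$ it has order $r^\alpha$, $r\log(1/r)$ or $r$, according as $\beta L>1$, $\beta L=1$ or $\beta L<1$. Keeping only the term with $L^{-n}<r\le L^{1-n}$ gives
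$$\omega(r)\ge\beta r^\alpha\qquad(0\le r\le1).\tag{3}$$
The next lemma is the known estimate of [1, 3, 9, 11], in our setting.

**Lemma 4** *Let $S$ be compact and $D$ be $L$-Lipschitz, and let $\Omega(r)=\max\{|V(s)-V(t)|:|s-t|\le r\}$. Then*
$$\Omega(r)\le C\min\{1,r\}+\beta\,\Omega(Lr),\tag{4}$$
*and consequently $\Omega\le C\omega$.*

**Proof.** Compare an optimal $a\in D(s)$ with some $a'\in D(t)$ such that $|a-a'|\le L|s-t|$. Since $F$ is Lipschitz and bounded on $S\times S$, this gives (4). Iterating (4) gives the second claim. ■

## 3 A SARD PROPERTY OF THE VALUE FUNCTION

In this section we find the additional restriction imposed by smooth constraints. Suppose that a state is surrounded, at every small scale, by states of much lower value. Its optimal decision must then become infeasible however the state moves. The boundary of the feasible set has only $m-1$ dimensions, and we show that smooth constraints can single out only an $(m-1)$-dimensional set of states in this way.

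**Definition 5** *For $v$ continuous near $s\in\mathbb R^m$, let*
$$\Delta_v(s,r)=\sup\Big\{v(s)-\max_{\partial U}v:\ U\text{ open},\ s\in U\subset B(s,r)\Big\}.$$
*The point $s$ is $\gamma$-enclosed for $v$ if $\Delta_v(s,r)>r^\gamma$ for all sufficiently small $r>0$.*

Note that $\Delta_v(s,r)$ is nondecreasing in $r$, and that an enclosed point need not be a local maximum. Throughout the paper, $r_j=2^{-j^2}$.

**Lemma 6** *Let $\varphi=\min_{i\le p}\varphi_i$, where the $\varphi_i$ are $C^{k-1,1}$ on an open subset of $\mathbb R^d\times\mathbb R^m$, and let $0<\kappa<k$. The set $E$ of all $(b,s)$ such that $s$ is $\kappa$-enclosed for $\varphi(b,\cdot)$ has Hausdorff dimension at most $d$.*

**Proof.** We first consider polynomials. Let $\pi=\min_{i\le p}\pi_i$, with each $\pi_i$ a polynomial of degree less than $k$. Let $\Sigma$ be the set of $(b,t)$ such that $t$ is a local maximizer of
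$$t\mapsto(\pi(b,t),t_1,\dots,t_m)\tag{5}$$
for the lexicographic order. By the Tarski-Seidenberg theorem, $\Sigma$ is semialgebraic, with complexity bounded in terms of $d,m,k,p$ (see Appendix A).

The map (5) is injective. Each local maximizer is therefore the only maximizer on some ball with rational center and radius. Hence the fibers of $\Sigma$ over $b$ are countable, and so finite, which gives $\dim\Sigma\le d$. By Proposition 17, for $r\le R$ the part of $\Sigma$ in a ball of radius $R$ is covered by $C(R/r)^d$ balls of radius $r$, with $C$ independent of the $\pi_i$.

Now write $E$ as a countable union of sets $E'$, each contained in a compact subset of the domain, on which
$$\Delta_{\varphi(b,\cdot)}(s,r_j)>r_j^\kappa$$
holds for all $j$ beyond an index depending only on $E'$. Let $N_j$ be the least number of closed balls of radius $2r_j$ that cover $E'$.

Take $j$ large. Let $Q$ be a ball of such a cover, and $Q'$ the concentric closed ball of radius $3r_j$. Let $\pi_i$ be the Taylor polynomial of degree $k-1$ of $\varphi_i$ at their center. Since $kj^2-\kappa(j+1)^2\to\infty$,
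$$|\varphi-\pi|\le Cr_j^k\le\tfrac12r_{j+1}^\kappa\quad\text{on }Q'.$$
If $(b,s)\in E'\cap Q$, there is an open $U$ with $s\in U\subset B(s,r_{j+1})$ and $\varphi(b,s)>\max_{\partial U}\varphi(b,\cdot)+r_{j+1}^\kappa$. It follows that
$$\pi(b,s)>\max_{\partial U}\pi(b,\cdot).$$
The lexicographic maximum of (5) over the compact set $\overline U$ is thus attained in $U$. So $(b,s)$ lies within $r_{j+1}$ of $\Sigma\cap Q'$.

Covering $\Sigma\cap Q'$ by balls of radius $r_{j+1}$ and doubling their radii, we obtain
$$N_{j+1}\le C(r_j/r_{j+1})^dN_j .$$
Consequently $N_j\le C^jr_j^{-d}$, and $N_jr_j^{d+\varepsilon}\le C^j2^{-\varepsilon j^2}\to0$ for every $\varepsilon>0$. ■

**Theorem 7** *Suppose that (1) is qualified, $g$ is $C^{k-1,1}$, and $V$ is locally Hölder with exponent $\theta\in(0,1]$. If $0<\gamma<\min\{1,k\theta\}$, the interior states that are $\gamma$-enclosed for $V$ form a set of Hausdorff dimension at most $m-1$.*

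**Proof.** Fix $\kappa\in(\gamma/\theta,k)$. Choose countably many charts covering all feasible pairs at which some constraint is active. Let $s$ be $\gamma$-enclosed and let $a$ be optimal at $s$. For $t$ near $s$ and $a'\in D(t)$ near $a$, Bellman's equation gives
$$V(s)-V(t)\le C|s-t|+C|a-a'|^\theta.\tag{6}$$
If all constraints were slack at $(a,s)$, we could take $a'=a$. This would give $\Delta_V(s,r)\le Cr$, which is impossible since $\gamma<1$. Thus $(a,s)=(b,z,s)$ lies in one of the charts.

For small $r$, choose an open $U$ with $s\in U\subset B(s,r)$ and $V(s)-V(t)>r^\gamma$ on $\partial U$. By (2) and (6),
$$r^\gamma<Cr+C(\varphi(b,s)-\varphi(b,t))_+^\theta\qquad(t\in\partial U).$$
As $\gamma<1$ and $\kappa>\gamma/\theta$, this forces $\varphi(b,s)-\varphi(b,t)\ge2r^\kappa$ on $\partial U$ once $r$ is small. So $s$ is $\kappa$-enclosed for $\varphi(b,\cdot)$.

The $\gamma$-enclosed states therefore lie in the projections of countably many sets to which Lemma 6 applies with $d=m-1$. ■

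The conclusion fails for general Hölder functions. For $0<\gamma<1$ consider the lacunary series of Takagi type
$$v_\gamma(s)=\sum_{j\ge1}r_j^\gamma\,h(s/r_j),\qquad h(s)=\min_{1\le l\le m}\operatorname{dist}(s_l,\mathbb Z).\tag{7}$$

**Lemma 8** *(i) $v_\gamma$ is bounded and $\gamma$-Hölder on $\mathbb R^m$.*

*(ii) For each $\gamma'>\gamma$, almost every point is $\gamma'$-enclosed for $v_\gamma$.*

*(iii) For each $\lambda\ge1$, the modulus of continuity of $v_\gamma$ on $S$ at distance $\lambda r_j$ is $(\frac12+o(1))r_j^\gamma$ as $j\to\infty$.*

**Proof.** The function $h$ is 1-Lipschitz with values in $[0,\frac12]$. Hence
$$|v_\gamma(s)-v_\gamma(t)|\le\sum_j\min\{r_j^\gamma,r_j^{\gamma-1}|s-t|\}\le C|s-t|^\gamma,$$
which proves (i).

The sum of the terms of index less than $j$ is $Cr_{j-1}^{\gamma-1}$-Lipschitz. Over distances $O(r_j)$ it therefore varies by $O(4^{-(1-\gamma)j}r_j^\gamma)$. The terms of index at least $j$ are nonnegative, and they vanish on the faces of the cubical grid of mesh $r_j$.

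In a unit cube, the set where $h(s/r_j)<j^{-2}$ has measure at most $2mj^{-2}$. By the Borel-Cantelli lemma, almost every $s$ satisfies $h(s/r_j)\ge j^{-2}$ for all large $j$. Taking for $U$ the open grid cube containing $s$ gives, for large $j$,
$$\Delta_{v_\gamma}(s,\sqrt m\,r_j)\ge\tfrac12j^{-2}r_j^\gamma>(\sqrt m\,r_{j-1})^{\gamma'}.$$
Monotonicity in $r$ yields (ii).

For (iii), the terms of index less than $j$ vary by $o(r_j^\gamma)$ over distance $\lambda r_j$, and those of index greater than $j$ sum to $o(r_j^\gamma)$. The $j$-th term varies by at most $r_j^\gamma/2$, with equality between the center of a grid cube and the center of one of its faces. ■

## 4 REALIZATION OF HÖLDER FUNCTIONS

In this section $m\ge2$, the set $S$ is compact, and $B$ is any open ball whose closure lies in the interior of $S$. We fix $\beta\in(0,1)$ and $L>1$.

Two normalizations are available. A similarity applied to both states and decisions does not change $L$, so we may assume that $B=B(0,4)$. An increasing affine transformation of $V$ is obtained from one of $F$, so to realize a bounded function $v$ it suffices to realize
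$$u=1-\varepsilon(\sup v-v)\tag{8}$$
for some $\varepsilon>0$.

### 4.1 The construction

Inside the unit ball, we make the continuation value fall steeply as one moves inward from the unit sphere. From a state $s$ outside $B$, the feasible set reaches that sphere only at points with $a_1\le u(s)$. A larger current return $a_1$ is available, but it costs more than it yields.

Fix a $C^\infty$ and $L$-Lipschitz function $\tau:\mathbb R\to[-\frac12,\frac12]$ that vanishes on $(-\infty,-1]$, equals $Lr$ on $[0,\frac1{4L}]$, is nondecreasing on $[0,\infty)$, and is constant on $[\frac1{2L},\infty)$. Its iterates satisfy $\tau^n(r)\ge\min\{L^nr,\frac14\}$ for $r\ge0$. Define the nondecreasing function
$$W(r)=\sum_{n\ge1}\beta^n\tau^n(r)\qquad(r\ge0).$$
Then $W\ge\frac\beta4\omega$ on $[0,1]$. By concavity of $\omega$,
$$W(r/2)\ge\tfrac\beta8\,\omega(r)\qquad(0\le r\le1).\tag{9}$$
Fix also a $C^\infty$ and 1-Lipschitz function $\zeta:\mathbb R^m\to[0,1]$, equal to $0$ for $|s|\le2$ and to $1$ for $|s|\ge4$.

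**Lemma 9** *Let $u:\mathbb R^m\to[0,1]$, and let $\chi:\mathbb R\times\mathbb R^m\to[0,\infty)$ be locally Lipschitz. Suppose that:*

*(a) $\chi(x,s)=0$ for $x\le u(s)$;*

*(b) $W(\chi(x,s)/2)\ge x-u(s)$ for $x\le1$;*

*(c) $x\mapsto x^2+\chi(x,s)$ is convex for every $s$;*

*(d) for $x\le1$, the function $\chi(x,\cdot)$ is $\frac12$-Lipschitz and bounded by $\frac12$.*

*Then the data*
$$F(a,s)=a_1-\beta,\qquad g(a,s)=|a|^2-\big(1-\tau(1-|s|)\big)^2+\zeta(s)\chi(a_1,s)$$
*define an elementary program in which $D$ is $L$-Lipschitz and $V=u$ on $S\setminus B$. If $\chi$ is $C^{k-1,1}$, so is $g$.*

**Proof.** The function $\tau(1-|s|)$ is $C^\infty$, being constant near $s=0$. By (c), $g$ is convex in $a$. Moreover $g(0,s)\le-\frac14$ and $D(s)\subset\overline B(0,\frac32)\subset S$. The program is therefore elementary.

For $|s|\le2$, the set $D(s)$ is a ball centered at $0$ whose radius is $L$-Lipschitz in $s$. Suppose next that $|s|,|t|\ge2$ and $a\in D(s)$, and put $\eta=|s-t|$. Then $|a|\le1$, $g(0,t)=-1$, and $g(a,t)\le\eta$ by (d). By convexity $a/(1+\eta)\in D(t)$, and this point is within $\eta$ of $a$. Splitting any segment where it meets the sphere $|s|=2$ shows that $D$ is $L$-Lipschitz.

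The closed unit ball is invariant under $D$. On it, the bounded function $1-W(1-|s|)/\beta$ solves (1), because with $r=1-|s|$,
$$\max_{|a|\le1-\tau(r)}\{a_1-W(1-|a|)\}=1-\tau(r)-W(\tau(r))=1-W(r)/\beta .$$
It thus equals $V$ there. Consequently, for $s\in S\setminus B$,
$$V(s)=\max\{a_1-W(1-|a|):\ |a|^2+\chi(a_1,s)\le1\}.\tag{10}$$
Any feasible $a$ in (10) satisfies $1-|a|\ge(1-|a|^2)/2\ge\chi(a_1,s)/2$, so its value is at most $u(s)$ by (b). By (a), the point $(u(s),\sqrt{1-u(s)^2},0,\dots,0)$ is feasible, and its value is $u(s)$. ■

With Lipschitz constraints this gives an exact converse to Lemma 4.

**Proposition 10** *For $v:S\setminus B\to\mathbb R$ the following are equivalent:*

*(i) $|v(s)-v(t)|\le C\omega(|s-t|)$ for some $C$ and all $s,t\in S\setminus B$;*

*(ii) $v$ is the restriction of the value function of a qualified program on $S$ with discount factor $\beta$ and an $L$-Lipschitz feasible correspondence.*

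*The program in (ii) can be taken elementary.*

**Proof.** Lemma 4 shows that (ii) implies (i). Assume (i), and extend $v$ to a bounded function on $\mathbb R^m$ with the same modulus (see Appendix A). Take $\varepsilon$ in (8) so small that
$$u\ge0,\qquad1-u\le\tfrac\beta8\omega(\tfrac12),\qquad|u(s)-u(t)|\le\tfrac\beta8\omega(\tfrac12|s-t|).$$
Define
$$\chi(x,s)=\sup_{t\in\mathbb R^m}\Big[\omega^{-1}\Big(\tfrac8\beta(x-u(t))_+\Big)-\tfrac12|s-t|\Big]_+ .$$
This function is convex and Lipschitz in $x$, and $\frac12$-Lipschitz in $s$. So (c) holds, and the bound on $1-u$ gives (d). The bound on $|u(s)-u(t)|$ gives (a). Taking $t=s$ gives $\frac\beta8\omega(\chi(x,s))\ge x-u(s)$, and (b) follows from (9). Lemma 9 now applies. ■

### 4.2 Main Result

For smooth constraints we replace the supremum by a series. Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Suppose that $1-2^{-J}\le u\le1$ for an integer $J\ge1$. Given $C^\infty$ functions $u_j$ with $|u_j-u|\le2^{-j-1}$ and summable weights $\varepsilon_j>0$, put
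$$\chi(x,s)=\sum_{j>J}\varepsilon_j\,\psi\big(2^j(x-u_j(s))\big).\tag{11}$$
Every term vanishes when $x\le u(s)$, so (a) holds. If $u(s)<x\le1$, there is $j>J$ with $3\cdot2^{-j}\le x-u(s)<6\cdot2^{-j}$, and then $\chi(x,s)\ge\varepsilon_j$. Hence (b) holds provided that
$$W(\varepsilon_j/2)\ge6\cdot2^{-j}\qquad\text{for all }j>J.\tag{12}$$

**Theorem 11** *Let $S\subset\mathbb R^m$, $m\ge2$, be compact and convex, and let $B$ be an open ball with closure in the interior of $S$. Let $k\ge1$ be an integer, $L>1$, and $\beta,\gamma\in(0,1)$. Consider qualified programs on $S$ with discount factor $\beta$, constraints of class $C^{k-1,1}$, and an $L$-Lipschitz feasible correspondence.*

*(i) If $\beta^kL^\gamma\ge1$, every $\gamma$-Hölder function on $S$ agrees on $S\setminus B$ with the value function of such a program, which can be taken elementary.*

*(ii) If $\beta^kL^\gamma<1$, the $\gamma$-Hölder function $v_\gamma$ of (7) does not agree with the value function of any such program on any nonempty open set. This holds for any number of constraints and any locally Lipschitz return.*

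**Proof.** Note that $\beta^kL^\gamma\ge1$ is equivalent to $\gamma\ge k\alpha$.

(i) For $k=1$, use (3) and Proposition 10. Let $k\ge2$ and $q=1/\alpha$, so that $q\ge k/\gamma>2$. Set
$$\varepsilon_j=(48/\beta^2)^q\,2^{-jq}.$$
By (3) and (9), $W(r/2)\ge\beta^2r^\alpha/8$ on $[0,1]$. Thus (12) holds if $J$ is so large that $\varepsilon_J\le1$.

Extend the given function to a bounded $\gamma$-Hölder function on $\mathbb R^m$. Once $J$ is fixed, we choose $\varepsilon$ in (8) so that $u\ge1-2^{-J}$ and $|u(s)-u(t)|\le\frac12|s-t|^\gamma$. The constants below do not depend on $J$ or $\varepsilon$.

Let $u_j$ be the convolution of $u$ with a standard mollifier of radius $2^{-j/\gamma}$. Then $|u_j-u|\le2^{-j-1}$, and for $1\le n\le k$ the derivatives of order $n$ of $2^j(x-u_j(s))$ are bounded by $C2^{jn/\gamma}$. By the chain rule, the derivatives of order $n$ of the $j$-th term of (11) are bounded by
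$$C\,2^{j(n/\gamma-q)},\qquad0\le n\le k.\tag{13}$$

For $n\le k-1$ these bounds are summable, so $\chi$ is $C^{k-1}$. For $n=k$ they are bounded in $j$. Moreover, the derivatives of positive order of the $j$-th term vanish unless
$$2^{-j-1}\le x-u(s)\le5\cdot2^{-j-1},$$
which at a given point holds for at most three values of $j$. The partial sums of (11) thus have uniformly bounded derivatives of order $k$, and $\chi$ is $C^{k-1,1}$.

By (13) with $n=0,1$, both $\sup\chi$ and $\sup|\nabla_s\chi|$ tend to $0$ as $J\to\infty$. So does $\sup|\partial_x^2\chi|\le C\sum_{j>J}2^{j(2-q)}$. For $J$ large, (c) and (d) therefore hold, and Lemma 9 completes the construction.

(ii) Here $\gamma/k<\min\{\alpha,1\}$. Choose $\theta$ strictly between these two numbers, and then $\gamma'$ with $\gamma<\gamma'<\min\{1,k\theta\}$. By Lemma 4, $V$ is $\theta$-Hölder. By Theorem 7, the states that are $\gamma'$-enclosed for $V$ form a null set. By Lemma 8, almost every point is $\gamma'$-enclosed for $v_\gamma$. Being enclosed is a local property, so the two functions cannot agree on a nonempty open set. ■

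### 4.3 Consequences

Part (i) with $\gamma=k\alpha<1$, applied to $v_\gamma$, shows that the exponent $k\theta$ in Theorem 7 cannot be increased when $k\theta<1$. Applied to a nowhere differentiable $\gamma$-Hölder function, it gives an elementary program whose value function has no derivative at any interior point of $S\setminus B$, although all its finite horizon value functions are Lipschitz.

If $L$ is left free, no finite order of smoothness restricts the value function outside $B$, but infinite smoothness does.

**Corollary 12** *Let $m\ge2$ and $S$ be compact, and fix $\beta$ and $k$. The restrictions to $S\setminus B$ of value functions of qualified programs with $C^{k-1,1}$ constraints are exactly the functions that are Hölder with some positive exponent. No qualified program on $S$ with $C^\infty$ constraints has a value function equal to some $v_\gamma$ on a nonempty open set.*

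**Proof.** Every qualified program on $S$ has an $L$-Lipschitz feasible correspondence for some $L>1$. For the first claim, use Lemma 4, and Theorem 11(i) with $L$ large. For the second, use Theorem 11(ii) with $k$ large. ■

Finally, the exceptional ball is needed, even with Lipschitz constraints.

**Corollary 13** *If $S$ is compact, no qualified program on $S$ has $V=v_\gamma$ on all of $S$.*

**Proof.** Divide (4) at $r=r_j$ by $r_j^\gamma$ and let $j\to\infty$. Lemma 8(iii) gives $\frac12\le\frac\beta2$, a contradiction. ■

## 5 EXTENSIONS

### 5.1 Unbounded state spaces

The hypotheses of [13] are local, and they allow the Lipschitz constant of $D$ to grow along an unbounded state space. In that case continuity is the only local restriction.

**Theorem 14** *Let $m\ge2$, $\beta\in(0,1)$ and $\delta>0$, and let $T$ be the open $\delta$-neighborhood of a half-line in $\mathbb R^m$. Every bounded continuous function on $\mathbb R^m\setminus T$ is the restriction of the value function of an elementary program on $S=\mathbb R^m$ with discount factor $\beta$ and a $C^\infty$ constraint.*

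**Proof.** After a similarity, the half-line is $\mathbb R_+e_m$ and $\delta=2$. Extend the function to a bounded continuous function on $\mathbb R^m$. Fix $J$ with $6\cdot2^{-J}\le\beta/4$, and choose $u$ in (8) with $u\ge1-2^{-J}$. A partition of unity provides $C^\infty$ functions $u_j$ with $|u_j-u|\le2^{-j-1}$.

Define $\chi$ by (11). Take $\varepsilon_j$ so small that the $j$-th term has all derivatives of order at most $j$ bounded by $2^{-j}$ on $\mathbb R\times\overline B(0,j)$, and its second derivative in $x$ bounded by $2^{-j}$ everywhere. Then $\chi$ is $C^\infty$ and satisfies (a) and (c). It remains to produce a continuation value steep enough for (12).

For $n\ge0$ let $c_n=4ne_m$ and $G_n=\overline B(c_n,1)$. Let $\eta_n:\mathbb R^m\to[0,1]$ be $C^\infty$, equal to $1$ on $G_n$, and compactly supported in $B(c_n,2)$. Take $\tau$ as in Section 4.1 with $L=2$, and put $\tau_n(r)=\tau(\Lambda_nr)$, with $\Lambda_n\ge1$ to be chosen. Set $F(a,s)=a_1-\beta$ and
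$$g(a,s)=|a-c(s)|^2-\rho(s)^2+\Big(1-\sum_n\eta_n(s)\Big)\chi(a_1,s),$$
where
$$c(s)=\sum_n\eta_n(s)c_{n+1},\qquad\rho(s)=1-\sum_n\eta_n(s)\,\tau_n(1-|s-c_n|).$$
The constraint is $C^\infty$, convex in $a$, and negative at $a=c(s)$. Since $m\ge2$, the first coordinate of $c(s)$ is zero. Hence $|a_1|\le\frac32$ at feasible points, and $F$ is bounded there.

For $s\in G_n$, the set $D(s)$ is the ball with center $c_{n+1}$ and radius $1-\tau_n(1-|s-c_n|)$, which lies in $G_{n+1}$. Substitution in (1), as in Lemma 9, gives
$$V(s)=1-\sum_{i\ge1}\beta^{i-1}\,\tau_{n+i-1}\circ\dots\circ\tau_n(1-|s-c_n|)\qquad(s\in G_n).$$
So for $s\notin T$, formula (10) holds with
$$W=\sum_{n\ge1}\beta^n\,\tau_{n-1}\circ\dots\circ\tau_0 .$$

For $j>J$, let $n(j)$ be the largest $n\ge1$ with $\beta^n/4\ge6\cdot2^{-j}$. Each $n$ equals $n(j)$ for only finitely many $j$. Since $\tau>0$ on $(0,\infty)$ and $\tau\ge\frac14$ on $[\frac14,\infty)$, we can choose $\Lambda_0,\Lambda_1,\dots$ successively so that
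$$\tau_{n(j)-1}\circ\dots\circ\tau_0(\varepsilon_j/2)\ge\tfrac14\qquad\text{for all }j>J.$$
Then (12) holds, hence (b). The argument following (10) gives $V=u$ outside $T$. ■

### 5.2 One state variable

The constructions above use a curve in the boundary of the feasible set. When $m=1$ that boundary is finite, and the class of value functions is smaller.

**Theorem 15** *Let $m=1$ and $\beta\in(0,1)$, and let $I$ be a nondegenerate compact interval. A function $v:I\to\mathbb R$ is the restriction of the value function of a qualified program with discount factor $\beta$, on some possibly unbounded state space $S\supset I$, if and only if*
$$v=\max_{1\le i\le N}\,(\ell_i+M_i\circ\phi_i)\tag{14}$$
*for some $N$, some Lipschitz functions $\ell_i,\phi_i:I\to\mathbb R$, and some continuous nondecreasing functions $M_i:\mathbb R\to\mathbb R$.*

**Proof.** *Necessity.* Fix $s^0\in I$. By Lemma 3(i) and compactness of $D(s^0)$, there is a compact interval $I'$, a neighborhood of $s^0$ relative to $I$, on which $D(s)$ is a finite union of intervals of two kinds. These are fixed compact intervals, and intervals $[c,e(s)]$ or $[e(s),c]$ with $e$ Lipschitz and $e(s)\ne c$. Maximizing over a fixed interval gives a Lipschitz function of $s$. By symmetry it remains to treat
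$$H(s)=\max_{c\le a\le e(s)}\{F(a,s)+\beta V(a)\}.$$

Let $K$ be a Lipschitz constant of $F$ on $[c,\max_{I'}e]\times I'$. Define
$$M(x)=x+\max_{c\le a\le x}\{\beta V(a)+Ka\}\qquad(c\le x\le\max\nolimits_{I'}e),$$
and extend $M$ to $\mathbb R$ with slope one. Then $M$ is an increasing homeomorphism with a 1-Lipschitz inverse. Put
$$\ell(s)=F(e(s),s)-(K+1)e(s),\qquad\phi=M^{-1}\circ(H-\ell).$$
Thus $H=\ell+M\circ\phi$ and $\phi$ is continuous. We claim that $\phi$ is Lipschitz.

Let $E\subset I'$ be the closed set of states at which $e(s)$ attains the maximum defining $H(s)$. For $s\in E$ and $c\le a\le e(s)$, optimality gives
$$\beta V(a)+Ka\le\beta V(e(s))+Ke(s).$$
Hence $H(s)=\ell(s)+M(e(s))$, that is, $\phi=e$ on $E$.

Near a state outside $E$, all maximizers lie in a fixed feasible interval $[c,c']$, so $H$ is $K$-Lipschitz there. Therefore $\phi$ is Lipschitz, with one common constant, on $E$ and on the closure of each component of $I'\setminus E$. This proves the claim, and (14) holds on $I'$.

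Now cover $I$ by finitely many compact intervals $I''$, each in the relative interior of an interval $I'$ as above. Extend the corresponding functions $\ell$ and $\phi$ from $I'$ to $I$ by their endpoint values, and subtract $C\operatorname{dist}(s,I'')$ from $\ell$. For large $C$, each resulting term is at most $V$ on $I$, and is unchanged on $I''$. Their maximum is $V$.

*Sufficiency.* We may assume that each $\phi_i$ takes values in $[0,1]$ and that $M_i$ is constant on $(-\infty,0]$. For $n\ge1$ choose polynomials $P_{n,i}$ with $|M_i-P_{n,i}|\le\beta^n$ on $[-1,1]$. Put
$$c_{n,i}=\max I+3(nN+i),\qquad Y=I\cup\bigcup_{n,i}[c_{n,i}-1,c_{n,i}+1].$$
For $s\in I$, define
$$D(s)=\bigcup_i[c_{1,i}-1,\ c_{1,i}+\phi_i(s)],\qquad F(c_{1,i}+y,s)=\ell_i(s)+P_{1,i}(y).$$
For $s=c_{n,i}+x$ with $|x|\le1$, define
$$D(s)=\bigcup_l[c_{n+1,l}-1,\ c_{n+1,l}+x_+].$$
The return is $-2$ on the intervals with $l\ne i$, and on the remaining one it is
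$$F(c_{n+1,i}+y,s)=\max\{-2,\ \beta^{-n}(P_{n+1,i}(y)-P_{n,i}(x))\}.$$
This is at most $2$, since $M_i(y)\le M_i(x)$ for $y\le x_+$.

The feasible pairs over $Y$ form a locally finite union of disjoint compact sets, on each of which $F$ is Lipschitz. So $F$ has a bounded, locally Lipschitz extension to $\mathbb R^2$.

Write the $N$ feasible intervals as $[d_i(s),e_i(s)]$. Extend their endpoints linearly across the gaps of $Y$, and as constants to the left of $I$. Then $d_i+1\le e_i$ and $e_i+1\le d_{i+1}$ everywhere. Take
$$g(a,s)=\min_i\max\{d_i(s)-a,\ a-e_i(s)\}.$$
Near each of its zeros, $g$ equals $d_i(s)-a$ or $a-e_i(s)$. We have thus defined a qualified program on $\mathbb R$, in which $Y$ is invariant.

Consider the bounded function on $Y$ equal to $v$ on $I$, and to
$$R_{n,i}(x)=\beta^{-n}(M_i(x)-P_{n,i}(x))\in[-1,1]$$
at $c_{n,i}+x$. We check that it solves (1). At $c_{n,i}+x$, a return of $-2$ yields at most $-1\le R_{n,i}(x)$. The other expression for the return yields $\beta^{-n}(M_i(y)-P_{n,i}(x))$, whose maximum over $y\le x_+$ is $R_{n,i}(x)$. At $s\in I$, the decision $c_{1,i}+y$ yields $\ell_i(s)+M_i(y)$, whose maximum over $i$ and $y\le\phi_i(s)$ is $v(s)$. By uniqueness, $V=v$ on $I$. ■

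**Corollary 16** *If $m=1$, the value function of a qualified program is differentiable on a set of positive measure in every nondegenerate subinterval of $S$, whatever the discount factor.*

**Proof.** The sets on which the terms of (14) equal $V$ form a finite closed cover of any compact subinterval. So $V=\ell+M\circ\phi$ on some smaller interval. If $\phi$ is constant there, $V$ is Lipschitz there.

Otherwise the set where $\phi'$ exists and is nonzero has positive measure. The monotone function $M$ is differentiable outside a Borel null set. By the area formula [8], the preimage of that null set under $\phi$ meets $\{\phi'\ne0\}$ in a null set. The chain rule therefore applies almost everywhere on $\{\phi'\ne0\}$. ■

Thus $m\ge2$ is necessary in Theorems 11(i) and 14. There is no conflict with the nowhere differentiable example of [9, 15], whose feasible sets are singletons and cannot be described by qualified inequalities. We have not determined which of the functions (14) arise when the one-dimensional state space is required to be compact.

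## 6 APPENDIX A: Mathematical Tools

### 6.1 Semialgebraic sets

A subset of $\mathbb R^n$ is semialgebraic of complexity at most $N$ if it is defined by a Boolean combination of sign conditions on at most $N$ polynomials of degree at most $N$. We use three facts from Bochnak, Coste and Roy [4, Chapter 2].

1. (Tarski-Seidenberg.) A set defined from polynomial inequalities by logical connectives and quantifiers over real variables is semialgebraic. Treating the coefficients as additional variables shows that its complexity is bounded independently of them.
2. A countable semialgebraic set is finite.
3. A semialgebraic set whose projection to $\mathbb R^d$ has finite fibers has dimension at most $d$.

We also use the following covering estimate.

**Proposition 17** *(Yomdin and Comte [17, Chapter 5].) Let $\Sigma\subset\mathbb R^n$ be semialgebraic, of complexity at most $N$ and dimension at most $d$. For $0<r\le R$, the intersection of $\Sigma$ with any ball of radius $R$ can be covered by $C(R/r)^d$ balls of radius $r$, where $C$ depends only on $n$ and $N$.*

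### 6.2 Extension of functions

Let $\sigma$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\sigma(0)=0$. Suppose that $v$ is bounded on $Y\subset\mathbb R^m$ and satisfies $|v(s)-v(t)|\le\sigma(|s-t|)$ there. Since $\sigma$ is subadditive, McShane's formula
$$s\mapsto\inf_{t\in Y}\{v(t)+\sigma(|s-t|)\}$$
extends $v$ to $\mathbb R^m$ with the same modulus. Truncating it at $\sup_Yv$ makes the extension bounded.

## References

[1] M. Bardi, I. Capuzzo-Dolcetta, Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations, Birkhäuser, 1997.

[2] G. O. Berger, On the differentiability of the value function of switched linear systems under arbitrary and controlled switching, arXiv:2511.20037, 2025.

[3] A. Bernstein, N. Shimkin, Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains, Machine Learning 81 (2010) 359-397.

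[4] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[5] M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, Journal of Econ. Theory 40 (1986) 26-39.

[6] J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372, 2024.

[7] F. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[8] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[9] H. Harder, S. Peitz, On the continuity and smoothness of the value function in reinforcement learning and optimal control, arXiv:2403.14432, 2024.

[10] E. Lehrer, E. Solan, O. N. Solan, The value functions of Markov decision processes, arXiv:1511.02377, 2015.

[11] D. Maran, A. M. Metelli, M. Restelli, Tight performance guarantees of imitator policies with continuous actions, arXiv:2212.03922, 2022.

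[12] T. Mitra, G. Sorger, Rationalizing policy functions by dynamic optimization, Econometrica 67 (1999) 375-392.

[13] O. Morand, K. Reffett, S. Tarafdar, A Generalized Approach to Envelope Theorems, MS, August 2012.

[14] O. Morand, K. Reffett, S. Tarafdar, Generalized envelope theorems: applications to dynamic programming, Journal of Optimization Theory and Applications 176 (2018) 650-687.

[15] M. Yamaguti, M. Hata, Weierstrass's function and chaos, Hokkaido Mathematical Journal 12 (1983) 333-342.

[16] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Mathematische Annalen 264 (1983) 495-515.

[17] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics 1834, Springer, 2004.
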